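# The Price of Convex Weights in Difference-in-Differences with no Stayers

Claude

*Autonomous unpublished manuscript*

Two-way fixed effects regressions may weight some units' treatment effects negatively, and so have the wrong sign (de Chaisemartin and D'Haultfœuille, 2020). With a continuous treatment, one can avoid this by using as controls the stayers, whose treatment does not change (de Chaisemartin et al., 2022). For designs without stayers, de Chaisemartin, D'Haultfœuille and Vazquez-Bare (2024, hereafter CDV) use quasi-stayers instead, and outline an estimator of a weighted average of slopes that converges at the $n^{2/5}$ rate. But quasi-stayers are affected by the treatment, so their slopes enter the estimator too. We ask whether the $n^{2/5}$ rate can be reached without bringing negative weights back.

It cannot. The best rate with nonnegative weights is $n^{3/8}$. Every faster estimator, linear or not, can be positive with probability tending to one when all slopes are negative. We construct an estimator with nonnegative weights that reaches $n^{3/8}$, and find the exact asymptotic minimax constant. We also determine, for every degree of smoothness, the best rate compatible with a given amount of negative weight. To our knowledge, these questions have not been studied before.

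## 1. Set-up, assumptions and estimators of interest

We observe treatments $(D_1,D_2)$ and outcomes $(Y_1,Y_2)$ for $n$ i.i.d. units. Let $X=D_1$, $Z=D_2-D_1$, $S=\operatorname{sgn}(Z)$, $\Delta Y=Y_2-Y_1$ and $\mu=E|Z|$. Let $\mathbf D$ collect all treatments in the sample.

**Assumption 1** (Static model, parallel trends). $Y_t=Y_t(D_t)$ for $t=1,2$, and $E[Y_2(D_1)-Y_1(D_1)\mid D_1,D_2]=\tau(D_1)$ for some function $\tau$.

A unit's slope is $B=[Y_2(D_2)-Y_2(D_1)]/Z$. With $\beta(x,z)=E[B\mid X=x,Z=z]$, Assumption 1 gives
$$\Delta Y=g(X,Z)+\varepsilon,\qquad g(x,z)=\tau(x)+z\beta(x,z),\qquad E[\varepsilon\mid X,Z]=0 .$$
CDV's parameter is $\theta_0=E[|Z|B]/\mu$.

**Assumption 2** (Quasi-stayers on both sides, unbalanced switchers).

1. $(X,Z)$ has a density $f\le\bar f$ on $[0,1]\times[-1,1]$. It is continuous and positive on $[0,1]\times[-z_0,z_0]$ for some $z_0\in(0,1]$.
2. The function $q(x)=\int\operatorname{sgn}(z)f(x,z)\,dz$ is continuous and not identically zero.

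**Assumption 3** (Smoothness of order $s>1$). Let $p=\lceil s\rceil-1$.

1. $\tau$ and every $\beta(\cdot,z)$ are $K$-Lipschitz and bounded by $K$ in absolute value, and $E[\varepsilon^2\mid X,Z]\le\sigma^2$.
2. $|\partial_z^{p-1}\beta(x,z)-\partial_z^{p-1}\beta(x,z')|\le L|z-z'|^{s-p}$ for all $x,z,z'$.

When $s=2$, Point 2 says that $\beta(x,\cdot)$ is $L$-Lipschitz. This holds if $g$ has bounded second derivatives, the usual condition behind an $n^{2/5}$ rate. Throughout, we fix a density $f$ satisfying Assumption 2 and constants $K,L,\sigma>0$. We let $\mathcal P_s$ be the set of distributions with that density satisfying Assumptions 1 and 3.

A *linear* estimator is $\hat\theta=\sum_iw_i\Delta Y_i$, where the $w_i$ are functions of $\mathbf D$ and $\sum_iw_iZ_i=1$. It satisfies
$$\hat\theta=\sum_i(w_iZ_i)B_i+\sum_iw_i\,[Y_{2i}(D_{1i})-Y_{1i}(D_{1i})],$$
so $w_iZ_i$ is the weight on unit $i$'s slope. Its total negative weight is $N(w)=\sum_i\max(-w_iZ_i,0)$. We call it *convex* if $N(w)=0$ almost surely.

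Both parts of Assumption 2 matter. If all treatments increase, a convex estimator has all $w_i\ge0$ and cannot difference out a common trend. If $q\equiv0$, then $E[S\tau(X)]=0$, and $\sum_iS_i\Delta Y_i/\sum_i|Z_i|$ is convex and root-$n$ consistent.

Finally, let $P_{\tau,\beta}$ be the distribution under which
$$Y_1(d)=0,\qquad Y_2(d)=\tau(X)+(d-X)\beta(X,Z)+\varepsilon,$$
with $\varepsilon\sim\mathcal N(0,\sigma^2)$ independent of $(X,Z)$. Let $\mathcal P^-$ be the set of all $P_{0,\beta}$ with $\beta$ measurable and $-K\le\beta<0$. These distributions satisfy CDV's assumptions. They have no trend, and every unit's slope is strictly negative.

## 2. Nonparametric estimation without sign reversal

Let
$$r_n=n^{-(s+1)/(2s+4)},$$
so that $r_n=n^{-3/8}$ when $s=2$.

**Theorem 1.** *Let $\hat\theta$ be any estimator such that $\sup_{P\in\mathcal P_s}P(|\hat\theta-\theta_0|>\eta r_n)\to0$ for every $\eta>0$. Then*
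$$\sup_{P\in\mathcal P^-}P(\hat\theta>0)\to1 .$$

A convex estimator has $P(\hat\theta>0)\le1/2$ on $\mathcal P^-$, so it cannot beat $r_n$. Neither can any nonlinear estimator whose probability of sign reversal stays bounded away from one. For $s=2$, the proof still applies if $\mathcal P_2$ is replaced by a ball of functions $g$ that are twice differentiable in both arguments.

The rate $r_n$ is the usual $n^{-s/(2s+1)}$ with $s$ replaced by $(s+1)/2$. To see why, suppose that increases outnumber decreases. Controls then get large negative coefficients $w_i$, so convexity requires that their treatment decreased. Controls with $Z\in[-h,0)$ give a variance of order $1/(nh)$, and their slopes receive an excess weight of order $h$. This weight must be taken from other units, preferably with similar slopes. But the units with $|Z|\le H$ only hold a weight of order $H^2$ in $\theta_0$. One must therefore go out to $H\asymp\sqrt h$, and the bias is $hH^{s-1}\asymp h^{(s+1)/2}$ instead of $h^s$.

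We now turn this reasoning into an estimator. Split $[0,1]$ into bins of length $b=1/\lceil n^{3/5}\rceil$. Let $I_j$ be the set of units with $X_i$ in bin $j$, and let $M_j=\sum_{i\in I_j}S_i$. Given a bandwidth $H$, proceed as follows in each bin.

1. Regress $\Delta Y_i$ on a polynomial of degree $p$ in $Z_i$, using the units in $W_j=\{i\in I_j:|Z_i|\le H\}$. Call the fitted polynomial $\hat g_j$, and write
$$\frac{\hat g_j(z)-\hat g_j(0)}{z}=\sum_{i\in W_j}\ell_i(z)\Delta Y_i,\qquad\Lambda_j=\max_{i\in W_j}\sup_{|z|\le H}|\ell_i(z)| .$$
2. Set $h_j=\min\{H,1/(|M_j|\Lambda_j)\}$. The controls are the quasi-stayers moving against the majority: $\mathcal C_j=\{i\in I_j:|Z_i|\le h_j,\ S_iM_j\le0\}$.
3. Let $\hat\tau_j$ be the average of $\Delta Y_i-\hat g_j(Z_i)+\hat g_j(0)$ over $\mathcal C_j$. If the regression is singular or $\mathcal C_j$ is empty, set $\hat\tau_j=0$.

The estimator is
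$$\hat\theta_H=\frac{\sum_j\sum_{i\in I_j}S_i(\Delta Y_i-\hat\tau_j)}{\sum_i|Z_i|}=:\sum_iw_i\Delta Y_i .$$
It does not use $f$, $K$, $L$ or $\sigma$. For $i\in I_j$, let $\hat\varepsilon_i$ be $\Delta Y_i$ minus the average of $\Delta Y$ over $\mathcal C_j$ (taken to be zero if undefined). Let $\widehat{\mathrm{se}}^2=\sum_iw_i^2\hat\varepsilon_i^2$.

**Theorem 2.** *Suppose Assumptions 1-2 hold and $n^{-1/6}\le H\le z_0$.*

1. *$\hat\theta_H$ is convex.*
2. *For some $C$ not depending on $(n,H,L)$ and all large $n$,*
$$\sup_{P\in\mathcal P_s}E[(\hat\theta_H-\theta_0)^2]^{1/2}\le C\Big(LH^{s+1}+\frac1{\sqrt n\,H}\Big).$$
*This also holds if $L=0$. The bound is $O(r_n)$ for $H=n^{-1/(2s+4)}$.*
3. *Suppose that $H\to0$, $\tau$ is Lipschitz, $\beta$ and $E[\varepsilon^4\mid X,Z]$ are bounded, and $E[\varepsilon^2\mid X,Z]$ is bounded away from zero. Then, with $\theta_w=\sum_iw_iZ_i\beta(X_i,Z_i)$,*
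$$(\hat\theta_H-\theta_w)/\widehat{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1).$$
*If also Assumption 3 holds and $nH^{2s+4}\to0$, one can replace $\theta_w$ by $\theta_0$.*

Point 3 shows what convexity buys. Smoothness of $\beta$ in $z$ restricts selection, because $\beta(x,z)$ and $\beta(x,z')$ refer to different units. If that restriction holds, the undersmoothed confidence interval is valid for $\theta_0$. If it fails, the same interval is valid for a convex combination of average slopes.

Two ingredients of $\hat\theta_H$ are known. In fuzzy designs, de Chaisemartin and D'Haultfœuille (2018) note that comparing groups whose treatment moves in opposite directions yields a weighted average of effects. Step 3 is a regression adjustment as in Abadie and Imbens (2011), with a separate pilot bandwidth as in Calonico, Cattaneo and Titiunik (2014). What is new is the link between the two bandwidths in Step 2, which keeps the adjustment from overturning any weight's sign.

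## 3. Trading negative weights for precision

Local polynomials give fast rates in several related problems. De Chaisemartin et al. (2024) use them when no unit remains untreated. Sasaki and Ura (2021) and Chen, Jin and Ren (2026) use them to improve on the rate of Graham and Powell (2012) in random coefficient models. Those estimators leave the sign of the weights free. In covariate adjustment, Arbour et al. (2025) penalize negative weights and derive upper bounds on the error. In our problem, the whole trade-off can be characterized. Let
$$R_n(\nu)=\inf_{w:\ E[N(w)]\le\nu}\ \sup_{P\in\mathcal P_s}E[(\hat\theta-\theta_0)^2],$$
where the infimum is over linear estimators, which may depend on $(f,K,L,\sigma)$.

**Theorem 3.** *For large $n$, with constants that do not depend on $\nu\geq 0$,*
$$R_n(\nu)\asymp\begin{cases}n^{-(s+1)/(s+2)}&\text{if }\nu\le n^{-1/(s+2)},\\ 1/(n\nu)&\text{if }n^{-1/(s+2)}\le\nu\le n^{-1/(2s+1)},\\ n^{-2s/(2s+1)}&\text{if }\nu\ge n^{-1/(2s+1)}.\end{cases}$$

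The last regime is the classical rate of Stone (1980), and is the one discussed by CDV when $s=2$. In that case, negative weights totalling less than $n^{-1/4}$ do not improve the rate at all. Reaching the $n^{2/5}$ rate requires a total of order $n^{-1/5}$, which is much larger than the estimator's standard error.

For $s=2$, we also obtain the exact constant. Let
$$f_0(x)=f(x,0),\qquad J=\int_0^1|q(x)|^{9/5}f_0(x)^{-4/5}\,dx .$$

**Theorem 4.** *If $s=2$,*
$$\lim_{n\to\infty}n^{3/4}R_n(0)=\frac{16}{3^{11/4}}\,\frac{L^{1/2}\sigma^{3/2}J^{5/4}}{\mu^2}.$$

The proof approaches this constant with regularized versions of a trimmed difference-in-differences. Let
$$m(x)=\big(|q(x)|/f_0(x)\big)^{1/5},\qquad t=\big(\sigma^2/(3nL^2J)\big)^{1/8}.\tag{1}$$
At baseline treatment $x$, remove from the switchers all units with $|Z|\le t\,m(x)^3$. Compare the remaining switchers to the quasi-stayers moving against the majority, weighted by a triangular kernel of width $3t^2m(x)$. To first order, the controls' slopes then receive the weight that the removed switchers' slopes lost. Unlike $\hat\theta_H$, this estimator uses $f$ and $L/\sigma$.

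## 4. The parametric approach

CDV also propose a root-$n$ consistent estimator based on a parametric model for $g$. In their application, $\tau$ is affine in $x$ and $\beta$ is affine in $(x,z)$. With a least-squares first step, this estimator can have negative weights even in the limit.

For example, let $X$ and $Z$ be independent and uniform on $[0,1]$ and $[-1/5,1]$. Let $\pi$ be the quadratic such that $E[\pi(Z)Q(Z)]=E[S]Q(0)$ for all quadratics $Q$. Then $\pi(Z)$ lies in the span of the regressors, and $E[\pi(Z)g(X,Z)]=E[Sg(X,0)]$ for every $g$ in the model. Whether or not the model is correct, the estimator therefore converges to
$$E[(S-\pi(Z))\Delta Y]/\mu=E\big[|Z|(1-S\pi(Z))B\big]/\mu .$$
Expanding in Legendre polynomials gives $\pi(0)=\frac23(1+\frac43+\frac5{36})=\frac{89}{54}>1$. Units with small treatment increases are thus weighted negatively.

Here, convexity costs nothing in terms of rates. The model satisfies Assumption 3 with $s=3$ and $L=0$. By Theorem 2, $\hat\theta_H$ with $p=2$ and a fixed $H\le z_0$ is root-$n$ consistent for $\theta_0$ if the model is correct, and it is convex in any case.

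## Appendix: proofs

Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. For a smooth, compactly supported $\phi$ with $\phi(0)=1$, we let
$$\tilde\phi(y)=\frac{\phi(y)-1}{y}=\int_0^1\phi'(ay)\,da .$$
This function and all its derivatives are bounded.

### Proof of Theorem 1

We use the two-point method (Tsybakov, 2009, Chapter 2). By Assumption 2, there is a smooth $\psi$ with $|\psi|\le1$ and $\kappa:=E[S\psi(X)]=\int q\psi>0$. Fix a smooth $\phi$ supported in $[-1,1]$, with $0\le\phi\le1$ and $\phi(0)=1$. Let $h_0=\kappa/(8\bar f)\le1/4$. For $h\in[n^{-1/(s+2)},h_0]$ and $\eta>0$, set
$$H=\sqrt{h_0h}\in[h,1],\qquad A=\eta(nh^3)^{-1/2},\qquad g(x,z)=-A\,(z+h\psi(x))\,\phi(z/H).\tag{2}$$
This corresponds to
$$\tau=-Ah\psi,\qquad\beta(x,z)=-A\big[\phi(z/H)+(h/H)\psi(x)\tilde\phi(z/H)\big].$$
The Hölder constant of $\partial_z^{p-1}\beta$ is at most $CAH^{1-s}\le C\eta(nh^{s+2})^{-1/2}\le C\eta$. The suprema of $|\tau|$ and $|\beta|$, and their Lipschitz constants in $x$, are at most $CA\le C\eta$. So $P_{\tau,\beta}\in\mathcal P_s$ for $\eta$ below a threshold that does not depend on $(n,h)$.

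Since $|g|\le2AH\,1\{|z|\le H\}$,
$$\mu\theta_0=E[S(g-\tau)]\ge Ah\kappa-4\bar fAH^2=\frac{Ah\kappa}2=\frac{\eta\kappa}{2\sqrt{nh}}.\tag{3}$$
Write $g=u+v$, with $u=g\,1\{|z|\le h\}$. When $|z|>h$, $(z+h\psi(x))/z$ lies in $[0,2]$. Also $|u|\le2Ah$. Hence
$$-2A\le v(x,z)/z\le0,\qquad nE[u^2]\le8\bar f\eta^2.\tag{4}$$

Take $h=n^{-1/(s+2)}$, so that $(nh)^{-1/2}=r_n$ and $A\to0$. By (3) and the hypothesis, $P_{\tau,\beta}(\hat\theta>0)\to1$. Let $\beta^-=v/z-1/n$. By (4), $P_{0,\beta^-}\in\mathcal P^-$. The Kullback-Leibler divergence between the two laws of the observed sample is
$$\frac{nE[(u+Z/n)^2]}{2\sigma^2}\le\frac{8\bar f\eta^2+1/n}{\sigma^2}.$$
By Pinsker's inequality, $\liminf_n\sup_{\mathcal P^-}P(\hat\theta>0)\ge1-C\eta$. Let $\eta\downarrow0$. □

### Three lemmas

The first lemma adapts to sign constraints the usual way of bounding a linear estimator's risk with one least favorable function (Donoho, 1994).

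**Lemma 1.** *Let $P_{\tau,\beta}\in\mathcal P_s$ and $g=u+v$, with $-V\le v(x,z)/z\le0$ for $z\ne0$. Then*
$$R_n(\nu)\ge\frac{(\theta_0-V\nu)_+^2}{1+nE[u^2]/\sigma^2}.$$
*If $\nu=0$, one may take $V=\infty$ and read $V\nu$ as $0$.*

*Proof.* A subscript $i$ denotes evaluation at $(X_i,Z_i)$. We have $\sum_iw_iv_i=\sum_i(w_iZ_i)(v_i/Z_i)\le VN(w)$. Therefore
$$\theta_0-VN(w)\le\Big(\theta_0-\sum_iw_ig_i\Big)+\sum_iw_iu_i .$$
The mean squared error is $\mathrm{MSE}=E[(\theta_0-\sum_iw_ig_i)^2]+\sigma^2E\sum_iw_i^2$. By Cauchy-Schwarz, the expectation of the right-hand side above is at most $\mathrm{MSE}^{1/2}(1+nE[u^2]/\sigma^2)^{1/2}$. □

Let $T=\sum_i|Z_i|$. Let $x_j$ be the center of bin $j$, and $f_j(z)$ the average of $f(\cdot,z)$ over that bin.

**Lemma 2.** *There is an event $\mathcal E$, determined by $\mathbf D$, with $P(\mathcal E^c)=O(n^{-k})$ for every $k$, on which $T/n=\mu+o(1)$ and*
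$$\sum_{i\in I_j}F(Z_i/r)=nbr\Big(\int F(y)f_j(ry)\,dy+o(1)\Big).\tag{5}$$
*Here $F$ is any fixed piecewise polynomial supported in $[-1,1]$. For any fixed $c>0$, the remainder is uniform over $\mathcal E$, $j$ and $r\in[cn^{-1/3},1]$.*

*Proof.* Let $\mathcal E$ be the event that $|T/n-\mu|\le n^{-1/4}$ and that, for all $j$ and all intervals $G\subset[-1,1]$,
$$\Big|\frac{\#\{i\in I_j:Z_i\in G\}}{nb}-\int_Gf_j\Big|\le n^{-1/40}(|G|+n^{-1/3}).\tag{6}$$
Hoeffding's inequality handles $T$. The count in (6) has variance at most $\bar fnb|G|$. By Bernstein's inequality, (6) with its right-hand side halved fails for a given $(j,G)$ with probability at most
$$2\exp(-c\,nb\,n^{-1/20}n^{-1/3})\le2\exp(-cn^{1/60}).$$
Take a union bound over the $O(n^3)$ pairs for which $G$ has endpoints in $n^{-1}\mathbb Z$. Any other interval lies between two such intervals, the inner one possibly empty, whose lengths differ by at most $2/n$. This gives (6) for all $G$.

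Finally, $F(\cdot/r)$ is a signed mixture of indicators of subintervals of $[-r,r]$, with total mass bounded independently of $r$. So (6) implies (5). □

In particular, on $\mathcal E$, $|I_j|\le Cnb$ and $M_j=nb(q(x_j)+o(1))$. If $r\to0$, one can replace $f_j(ry)$ by $f_0(x_j)$ in (5).

**Lemma 3.** *Let $\hat\theta=\sum_ia_i\Delta Y_i/T$, where the $a_i$ are functions of $\mathbf D$ and $\sum_i|a_i|\le Cn$. Suppose that on $\mathcal E$, for every $j$ and every polynomial $Q$ of degree at most $p$,*
$$\sum_{i\in I_j}(a_i-S_i)Q(Z_i)=-M_jQ(0).\tag{7}$$
*Suppose also that on $\mathcal E$, $\sum_i|a_i-S_i||Z_i|^s\le n\alpha_n$ and $\sum_ia_i^2\le n\gamma_n$, for nonrandom $\alpha_n,\gamma_n$. Then*
$$\sup_{\mathcal P_s}E[(\hat\theta-\theta_0)^2]^{1/2}\le\frac{1+o(1)}{\mu}\Big(L^2\alpha_n^2+\frac{\sigma^2\gamma_n}n\Big)^{1/2}+O(n^{-1/2}),$$
*with remainders that do not depend on $L$.*

*Proof.* Let $\theta_n=\sum_i|Z_i|\beta(X_i,Z_i)/T$, and work first on $\mathcal E$. In the expression
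$$T\,(E[\hat\theta\mid\mathbf D]-\theta_n)=\sum_ia_ig(X_i,Z_i)-\sum_i|Z_i|\beta(X_i,Z_i),$$
replacing each $X_i$ by the center of its bin causes a change of at most $Cnb$. By (7) with $Q=1$, $\sum_{I_j}a_i=0$. Bin $j$ then contributes $\sum_{I_j}(a_i-S_i)Z_i\beta(x_j,Z_i)$.

By Taylor's formula, $z\beta(x_j,z)$ is within $L|z|^s$ of a polynomial of degree at most $p$ that vanishes at $0$. By (7), this polynomial contributes nothing. Hence
$$|E[\hat\theta\mid\mathbf D]-\theta_n|\le n(L\alpha_n+Cb)/T,\qquad \operatorname{Var}(\hat\theta\mid\mathbf D)\le\sigma^2n\gamma_n/T^2.\tag{8}$$
Moreover, $b=o(n^{-1/2})$. Since $T(\theta_n-\theta_0)$ is a sum of bounded, centered i.i.d. terms, $E[(\theta_n-\theta_0)^21_{\mathcal E}]\le C/n$.

Off $\mathcal E$, $E[(\hat\theta-\theta_0)^2\mid\mathbf D]\le C(n/T)^2$. Let $T_5=\sum_{i\le5}|Z_i|$. Jensen's inequality, applied to the average over subsets of five units, gives $E[(n/T)^4]\le E[(5/T_5)^4]$. This is finite because $P(T_5\le y)\le(2\bar fy)^5$. By Cauchy-Schwarz, $\mathcal E^c$ contributes $o(1/n)$ to the mean squared error. □

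### Proof of Theorem 2

*Point 1.* Write $w_i=a_i/T$. In a bin where $\hat\tau_j$ is set to zero, $a_i=S_i$. In any other bin,
$$a_i=S_i-\frac{M_j}{|\mathcal C_j|}1\{i\in\mathcal C_j\}+e_i,\qquad e_i=1\{i\in W_j\}\frac{M_j}{|\mathcal C_j|}\sum_{k\in\mathcal C_j}Z_k\ell_i(Z_k).\tag{9}$$
By Step 2, $|e_i|\le|M_j|h_j\Lambda_j\le1$, and $-S_iM_j=|M_j|$ on $\mathcal C_j$. Thus
$$S_ia_i\ge\frac{|M_j|}{|\mathcal C_j|}1\{i\in\mathcal C_j\}\ge0.\tag{10}$$
If $\Delta Y_i=Q(Z_i)$ with $Q$ of degree at most $p$, then $\hat g_j=Q$ and $\hat\tau_j=Q(0)$. This proves (7) in such a bin. Taking $Q(z)=z$ gives $\sum_{I_j}a_iZ_i=\sum_{I_j}|Z_i|$, so the weights sum to one.

*Point 2.* By (9), $\sum_i|a_i|\le3n$. Work on $\mathcal E$, and let $\rho(y)=(1,y,\dots,y^p)'$. For any $H\in[n^{-1/3},z_0]$, (5) and Assumption 2 imply that the eigenvalues of
$$\Gamma_j=\frac1{nbH}\sum_{i\in W_j}\rho(Z_i/H)\rho(Z_i/H)'$$
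are bounded away from zero. Since $\ell_i(z)=z^{-1}[\rho(z/H)-\rho(0)]'\Gamma_j^{-1}\rho(Z_i/H)/(nbH)$, we obtain
$$\Lambda_j\le\frac{C}{nbH^2},\qquad|W_j|\le CnbH,\qquad|M_j|\le Cnb.\tag{11}$$
With $H\ge n^{-1/6}$, this gives $h_j\ge cH^2\ge cn^{-1/3}$. By (5), $|\mathcal C_j|\asymp nbh_j\ge cnbH^2$. So (7) and (9) hold in every bin, and
$$\sum_ia_i^2\le8n+2\sum_jM_j^2/|\mathcal C_j|\le Cn/H^2 .$$

Next, $1=\sum_{W_j}\ell_i(z)Z_i\le\Lambda_jH|W_j|$, so
$$|M_j|h_j\le1/\Lambda_j\le H|W_j|.\tag{12}$$
Consequently,
$$\sum_{I_j}|a_i-S_i||Z_i|^s\le|M_j|h_j^s+|W_j|H^s\le2|W_j|H^s\le CnbH^{s+1}.$$
Apply Lemma 3 with $\alpha_n=CH^{s+1}$ and $\gamma_n=C/H^2$.

*Point 3.* Work on $\mathcal E$, conditionally on $\mathbf D$. A fraction of the bins bounded away from zero has $|M_j|\ge cnb$. In these bins, (11)-(12) give $h_j\le CH^2$. By (10),
$$\sum_ia_i^2\ge\sum_jM_j^2/|\mathcal C_j|\ge cn/H^2 .$$
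Since $\max_i|a_i|\le C/H^2$, we get $\max_ia_i^2/\sum_ia_i^2\le C/(nH^2)\to0$. Let $\omega_n^2=\sum_iw_i^2E[\varepsilon_i^2\mid\mathbf D]$, which is of exact order $1/(nH^2)$. Lyapunov's theorem gives $\sum_iw_i\varepsilon_i/\omega_n\xrightarrow{d}\mathcal N(0,1)$. Chebyshev's inequality gives $\sum_iw_i^2\varepsilon_i^2/\omega_n^2\to1$ in probability.

For $i\in\mathcal C_j$, $E[(\hat\varepsilon_i-\varepsilon_i)^2\mid\mathbf D]\le C(b^2+H^2+1/|\mathcal C_j|)=o(1)$. For the other units this expectation is bounded, and their $a_i^2$ sum to at most $4n=o(n/H^2)$. Hence $\sum_iw_i^2(\hat\varepsilon_i-\varepsilon_i)^2=o_P(\omega_n^2)$, and $\widehat{\mathrm{se}}/\omega_n\to1$ in probability.

Now $\hat\theta_H-\theta_w=\sum_iw_i\varepsilon_i+\sum_iw_i\tau(X_i)$. The last sum is $O(b)=o(\omega_n)$, because the $w_i$ sum to zero in each bin. This proves the first claim. Under Assumption 3, (8) gives $\theta_w-\theta_0=O_P(H^{s+1}+n^{-1/2})$, which is $o_P(\omega_n)$ if $nH^{2s+4}\to0$. □

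### Proof of Theorem 3

Let $\nu^*$ be the point of $[n^{-1/(s+2)},n^{-1/(2s+1)}]$ closest to $\nu$. We must show that $R_n(\nu)\asymp1/(n\nu^*)$.

*Lower bound.* If $\nu\le n^{-1/(2s+1)}$, use (2) with a small fixed $\eta$ and $h=\max(1,8\mu/\kappa)\,\nu^*$. By (3), $\theta_0-2A\nu\ge Ah\kappa/(4\mu)$. Lemma 1 and (4) then give $R_n(\nu)\ge c/(nh)$.

Otherwise, let $H=n^{-1/(2s+1)}$ and $g=-\eta H^s\psi(x)\phi(z/H)$. Then $\beta=-\eta H^{s-1}\psi(x)\tilde\phi(z/H)$, and Assumption 3 holds for small $\eta$. Also, $\mu\theta_0\ge\eta H^s(\kappa-2\bar fH)$ and $nE[g^2]\le2\bar f\eta^2$. Lemma 1 with $v=0$ and $V=0$ gives $R_n(\nu)\ge cH^{2s}=c/(n\nu^*)$.

*Upper bound.* If $\nu\le n^{-1/(s+2)}$, use Theorem 2. Otherwise, take $H\in[n^{-1/3},z_0]$ and modify $\hat\theta_H$ by setting $h_j=H$ on $\mathcal E$, and $a_i=S_i$ off $\mathcal E$.

On $\mathcal E$, (7), (9) and (11) still hold, and $|\mathcal C_j|\ge cnbH$. So $|a_i-S_i|\le(C/H)1\{|Z_i|\le H\}$. It follows that $\sum_i|a_i|\le Cn$, and that Lemma 3 applies with $\alpha_n=CH^s$ and $\gamma_n=C/H$. It also follows that
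$$N(w)\le\sum_i|a_i-S_i||Z_i|/T\le C_1H,$$
for some $C_1\ge1$ not depending on $H$. Choose $H=\nu^*/C_1$, which exceeds $n^{-1/3}$ for large $n$ because $s>1$. Then $N(w)\le\nu$, and the risk is at most $C/(n\nu^*)$. □

### Proof of Theorem 4

With the notation (1), $|q|=f_0m^5$, $J=\int f_0m^9$ and $\sigma^2/n=3L^2Jt^8$. The claim is equivalent to
$$R_n(0)/t^6\to\big(4LJ/(3\mu)\big)^2.\tag{13}$$

*Lower bound.* Fix smooth functions $\chi>0$ and $\psi$ on $[0,1]$. Fix a smooth, compactly supported $\phi\ge0$ with $\phi(0)=1$ and $\sup|\phi'|<1$. With $H(x)=t\chi(x)$, let
$$g(x,z)=-LH(x)\,(z+t^2\psi(x))\,\phi(z/H(x)).$$
Then $\tau=-Lt^3\chi\psi$ and $\beta=-LH\phi(z/H)-Lt^2\psi\tilde\phi(z/H)$. We have $|\partial_z\beta|\le L\sup|\phi'|+O(t)$, while $\tau$, $\beta$ and their $x$-derivatives are $O(t)$. So $P_{\tau,\beta}\in\mathcal P_2$ for large $n$. The change of variable $z=H(x)y$ gives
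$$\mu\theta_0=E[S(g-\tau)]=Lt^3\Big(\int q\chi\psi-\int f_0\chi^3\int|y|\phi(y)\,dy+o(1)\Big).$$

Let $u=g\,1\{zg>0\}$ and $v=g-u$, so that $v/z\le0$. The function $u$ vanishes unless $z$ lies between $0$ and $-t^2\psi(x)$. On that interval, $\phi(z/H)\to1$ uniformly. Hence
$$\frac{nE[u^2]}{\sigma^2}=\frac{nL^2t^8}{\sigma^2}\Big(\frac13\int f_0\chi^2|\psi|^3+o(1)\Big)\to\frac1{9J}\int f_0\chi^2|\psi|^3 .$$
By Lemma 1,
$$\liminf_n\frac{R_n(0)}{t^6}\ge\frac{L^2}{\mu^2}\,\frac{\big(\int q\chi\psi-\int f_0\chi^3\int|y|\phi\big)_+^2}{1+(9J)^{-1}\int f_0\chi^2|\psi|^3}.$$
Let $\chi$ and $\psi$ converge uniformly to the continuous functions $m^3$ and $3\operatorname{sgn}(q)m$. Let $\phi$ approach $(1-|y|)_+$ through smoothed and slightly dilated versions, so that $\int|y|\phi\to1/3$. The right-hand side tends to $(L/\mu)^2(3J-J/3)^2/4$, which is the limit in (13).

*Upper bound.* Fix $\eta>0$, and let $m_\eta=m+\eta$ and $J_\eta=\int f_0m_\eta^9$. Off $\mathcal E$, set $a_i=S_i$. On $\mathcal E$, consider bin $j$ and evaluate all functions of $x$ at $x_j$. Let $H_j=tm_\eta^3$ and $h_j=3t^2m_\eta$. For $\lambda\in[0,1]$, define
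$$S_i(\lambda)=S_i\,(1-\lambda1\{|Z_i|\le H_j\}),\qquad M(\lambda)=\sum_{I_j}S_i(\lambda),\qquad a_i=S_i(\lambda)-M(\lambda)k_i .$$
The $k_i$ sum to one over $I_j$. They are proportional to $(1-|Z_i|/h_j)_+1\{Z_i<0\}$ if $M(\lambda)\ge0$, and to $(1-|Z_i|/h_j)_+1\{Z_i>0\}$ otherwise. Thus $S_ia_i\ge0$, $\sum_{I_j}a_i=0$ and $\sum_{I_j}|a_i|\le2|I_j|$.

Since $h_j\asymp n^{-1/4}$, (5) gives, uniformly in $j$ and $\lambda$,
$$M(\lambda)=nb(q+o(1)),\qquad\sum_{I_j}k_i|Z_i|=\frac{h_j}3(1+o(1)),\qquad\sum_{I_j}k_i^2=\frac{4+o(1)}{3nbf_0h_j}.$$
Now consider
$$\sum_{I_j}(a_i-S_i)Z_i=|M(\lambda)|\sum_{I_j}k_i|Z_i|-\lambda\sum_{I_j}|Z_i|1\{|Z_i|\le H_j\}.$$
This is continuous in $\lambda$, including where $M(\lambda)=0$, and is nonnegative at $\lambda=0$. At $\lambda=1$ it equals $nbt^2[f_0m_\eta(m^5-m_\eta^5)+o(1)]$, which is negative. Take $\lambda$ to be its smallest zero. The estimator is then convex, and (7) holds with $p=1$.

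Finally,
$$\sum_{I_j}|a_i-S_i|Z_i^2\le\sum_{I_j}Z_i^21\{|Z_i|\le H_j\}+|M(\lambda)|h_j^2=nbt^3\Big(\frac23f_0m_\eta^9+o(1)\Big),$$
$$M(\lambda)^2\sum_{I_j}k_i^2\le\frac{nb}{t^2}\Big(\frac49f_0m_\eta^9+o(1)\Big),\qquad\sum_{I_j}S_i(\lambda)^2=o(nb/t^2).$$
Summing over bins, Lemma 3 applies with $\alpha_n=t^3(\frac23J_\eta+o(1))$ and $\gamma_n=t^{-2}(\frac49J_\eta+o(1))$. Since $n^{-1/2}=o(t^3)$,
$$\limsup_n\frac{R_n(0)}{t^6}\le\frac{4L^2}{9\mu^2}\,(J_\eta^2+3JJ_\eta).$$
Letting $\eta\downarrow0$ gives (13). □

## References

Abadie, A. and G. Imbens (2011). Bias-corrected matching estimators for average treatment effects. *Journal of Business & Economic Statistics* 29, 1–11.

Arbour, D., H. Parikh, B. Niknam, E. Stuart, K. Rudolph and A. Feller (2025). Regularizing extrapolation in causal inference. arXiv:2509.17180.

Calonico, S., M. Cattaneo and R. Titiunik (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82, 2295–2326.

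Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

de Chaisemartin, C., D. Ciccia, X. D'Haultfœuille and F. Knau (2024). Difference-in-differences estimators when no unit remains untreated. arXiv:2405.04465.

de Chaisemartin, C. and X. D'Haultfœuille (2018). Fuzzy differences-in-differences. *Review of Economic Studies* 85, 999–1028.

de Chaisemartin, C. and X. D'Haultfœuille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. *American Economic Review* 110, 2964–2996.

de Chaisemartin, C., X. D'Haultfœuille, F. Pasquier, D. Sow and G. Vazquez-Bare (2022, revised 2026). Difference-in-differences for continuous treatments and instruments with stayers. arXiv:2201.06898.

de Chaisemartin, C., X. D'Haultfœuille and G. Vazquez-Bare (2024). Difference-in-differences estimators with continuous treatments and no stayers. *AEA Papers and Proceedings* 114.

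Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Graham, B. and J. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Sasaki, Y. and T. Ura (2021). Slow movers in panel data. arXiv:2110.12041.

Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8, 1348–1360.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
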